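# Federated Distributionally Robust Policy Optimization without Smoothness or Finite Variance: Tight Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated group distributionally robust optimization (Group DRO) trains one policy for $G$ clients with private problem distributions. Hamada, Hatano, and Takano (2026) proved an inverse-square-root rate for its KL-regularized form with REINFORCE gradients. They assume smooth losses and finite gradient variance. The guarantee for their implementable method also needs full participation, and its constants are exponential in the ratio of the cost bound $B_L$ to the temperature $\lambda$. We remove all four restrictions. Our protocol needs only bounded costs and an unbiased, uniformly integrable gradient estimator. With $m$ clients per round, second moment $V^2$, and initial gap $\Phi_0$, it finds a $(\delta,\epsilon)$-Goldstein stationary point in

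$$
\mathcal O\!\left(\frac Gm\,\frac{\Phi_0V^2}{\epsilon^3}\Big(\frac1\delta+\frac{B_LV\log (eG)}{\lambda^2}\Big)\right)
$$

rounds. In an explicit parameter range, we prove that every randomized rollout-based protocol needs both terms, the second up to logarithms. The second term disappears when exact DRO weights are supplied, so it is the cost of estimating them. We also obtain the optimal exponent under infinite variance. For $M_L$-smooth losses, the expected squared gradient norm after $T$ rounds has the optimal leading term $\sqrt{GM_L\Phi_0V^2/(mT)}$, which contains neither $\lambda$ nor $B_L$.

## 1 Introduction

Neural combinatorial optimization (NCO) learns a randomized solver from sampled instances, typically with REINFORCE [Williams, 1992, Kool et al., 2019]. When the instances belong to several operators, an average-cost objective can neglect the operator whose instances are hardest. Hamada et al. [2026] therefore study the federated minimization of the KL-regularized Group DRO objective $\phi$, a soft maximum of the clients' expected costs.

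They prove two $\mathcal O(T^{-1/2})$ bounds on the expected squared gradient norm. Their Theorem 1 allows partial participation but uses an oracle for the exact DRO weights. Their Theorem 2 and Corollary A.1 treat an implementable exponential moving average (EMA) method under full participation, with a rate constant containing $e^{8B_L/\lambda}$. We keep their fixed sampling budget per round and ask for the best possible guarantee under weaker assumptions.

Two obstacles arise. **Challenge 1: Neural policy gradients lack the usual regularity.** A policy with ReLU layers need not have a smooth expected cost, and a bounded cost multiplied by a heavy-tailed score need not have finite variance. **Challenge 2: The weights amplify estimation errors.** An error $\nu$ in the client losses can change the DRO gradient by order $V\nu/\lambda$. All $G$ losses must therefore be tracked accurately while the model moves and most clients are absent.

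Existing work leaves this combination open. The optimal nonsmooth methods reviewed below assume unbiased gradients of the objective, which estimated weights do not provide. Federated KL-DRO analyses assume smoothness and do not determine how much dependence on $\lambda$ is necessary.

Our approach uses one query for two purposes. A gradient sampled at a random point along a step estimates the change in that client's loss, with no Taylor remainder. The same reply can thus drive the optimizer and correct the server's loss estimate. Since the server tracks the losses themselves and normalizes exactly, no exponential constant appears. We make four contributions.

1. **Convergence under weaker assumptions** (Algorithm 1, Theorem 1). We give a dimension-free guarantee for nonsmooth losses, any uniformly integrable estimator, and any client sampling with known inclusion probabilities bounded away from zero.
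2. **A temperature-free leading term** (Corollary 1). For smooth losses, the leading term of our implementable method improves even on that of the exact-weight theorem of Hamada et al. [2026].
3. **Optimality** (Theorem 2). The leading terms are optimal for all randomized rollout protocols, including those with local steps. A first-moment bound alone permits no dimension-free guarantee.
4. **The cost of unknown weights** (Theorem 3). The $\lambda^{-2}\epsilon^{-3}$ term is necessary up to logarithms. This separates implementable protocols from exact-weight ones.

## 2 Related work

**Federated DRO and compositional optimization.** Worst-client objectives were studied by Mohri et al. [2019] and Deng et al. [2020], and recently by Bai et al. [2026]. For smooth KL-DRO with full participation, Guo and Yang [2024] use $\mathcal O(\epsilon^{-3})$ rounds of $\mathcal O(\epsilon^{-1})$ local steps each. Coupled compositional methods sample groups and treat smooth or weakly convex losses [Wang and Yang, 2022, Hu et al., 2023]. Wei et al. [2026] address exponential constants in convex entropic risk minimization. Z. Liu et al. [2024] treat nonsmooth nonconvex compositions with dimension-dependent gradient-free methods. Correcting an EMA by a gradient term is an idea of Ruszczyński [2021]; see also Balasubramanian et al. [2022].

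**Nonsmooth optimization and heavy tails.** Zhang et al. [2020] initiated the complexity theory of Goldstein stationarity. Our model update is the online-to-nonconvex conversion of Cutkosky et al. [2023], with the adaptive steps of McMahan and Streeter [2010]. Random interpolation and the cancellation of first-order errors at a window mean also come from Cutkosky et al. For a single objective with heavy-tailed gradients, L. Liu et al. [2024] combine the conversion with clipping, and Liu [2025] gives unclipped upper bounds and a lower bound. We add the tracking analysis for estimated weights and determine the dependence on temperature and participation.

**Lower bounds.** We build on the chain method of Carmon et al. [2020] and on the rarely informative oracles and smooth progress indicators of Arjevani et al. [2023]. Kornowski [2026] proves the $\delta^{-1}\epsilon^{-3}$ bound even with exact gradients, for zero-respecting algorithms. The policy-gradient lower bounds of Paczolay et al. [2026] allow parameter-dependent rewards. Our instances have bounded, parameter-independent costs, which requires a chain that is bounded on the whole space.

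## 3 Problem formulation

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences, and $\Lambda=\log(eG)$.

### 3.1 Federated policy optimization

Client $g$ holds an instance distribution $\mathcal D_g$ and has loss

$$L_g(\theta)=\mathbb E_{x\sim\mathcal D_g}\mathbb E_{\tau\sim\pi_\theta(\cdot\mid x)}[\ell(\tau)],\qquad\theta\in\mathbb R^D.$$

For a minibatch of any fixed size, let $\bar\ell_g(\theta)$ be the mean cost and $X_g(\theta)$ the mean of $\ell(\tau)\nabla_\theta\log\pi_\theta(\tau\mid x)$.

**Assumption 1 (Bounded cost).** $0\le\ell(\tau)\le B_L$ almost surely.

**Assumption 2 (Unbiasedness almost everywhere).** Each $L_g$ is locally Lipschitz, and $\mathbb EX_g(\theta)=\nabla L_g(\theta)$ for Lebesgue-almost every $\theta$.

All moment conditions below are likewise needed only for almost every $\theta$.

### 3.2 KL-regularized Group DRO

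For a positive reference distribution $p$ and $u\in\mathbb R^G$, let $\operatorname{sm}(u)$ be the probability vector proportional to $(p_ge^{u_g/\lambda})_g$. The objective and its weights are

$$\phi(\theta)=\lambda\log\sum_g p_ge^{L_g(\theta)/\lambda},\qquad \xi(\theta)=\operatorname{sm}(L(\theta)).$$

Almost everywhere, $\nabla\phi=\sum_g\xi_g\nabla L_g$. Let $\phi(\theta^{(0)})-\inf\phi\le\Phi_0\le B_L$. We assume $\lambda\le B_L$. At larger temperatures, the upper bounds hold with $B_L$ in place of $\lambda$, because their proofs use only an upper bound on $1/\lambda$.

**Stationarity.** Define

$$\|\nabla\phi(\theta)\|_\delta=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla\phi(w):\|w-\theta\|\le\delta,\ \nabla\phi(w)\text{ exists}\}\big).$$

A point with $\|\nabla\phi(\theta)\|_\delta\le\epsilon$ is $(\delta,\epsilon)$-Goldstein stationary.

## 4 Algorithm

Let $S^{(t)}$ be the set of clients participating in round $t$.

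**Assumption 3 (Sampling model).** Given the history and the broadcast point, client $g$ participates with a probability $\rho_g^{(t)}\ge\rho>0$ known to the server. Given also $S^{(t)}$, each participant draws a fresh minibatch at that point.

Independence between clients is not required. Uniform sampling of $m$ clients has $\rho=m/G$. Write $\iota_g=\mathbf 1\{g\in S^{(t)}\}/\rho_g^{(t)}$, and let $\Pi_\eta$ be the projection onto the centered ball of radius $\eta$.

**Algorithm 1: KL-DRO with gradient-corrected loss tracking**

*Require:* $\theta^{(0)}$; step radius $\eta$; clipping level $R$; EMA coefficient $\beta$ with $1/\beta\in\mathbb N$; $J$ consecutive windows $I_1,\dots,I_J$ of $W$ rounds each.

1. **Warm-up.** Broadcast $\theta^{(0)}$ for $1/\beta$ rounds. Let $u_g^{(0)}$ be the average of $\iota_g\bar\ell_g$ over these rounds.
2. **For** $t=0,\dots,JW-1$:
   - If $t$ starts a window, set $\Delta^{(t)}=0$.
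   - Independently draw $s$ uniformly from $[0,1]$ and $U$ uniformly from the unit ball. Broadcast $w^{(t)}=\theta^{(t)}+s\Delta^{(t)}+\eta U$.
   - Each participant returns $\bar\ell_g$ and $\tilde X_g=\Pi_R(X_g)$, evaluated at $w^{(t)}$.
   - With $q^{(t)}=\operatorname{sm}(u^{(t)})$, the server computes

$$
\begin{aligned}
\hat d^{(t)}&=\textstyle\sum_g q_g^{(t)}\iota_g\tilde X_g,&
u_g^{(t+1)}&=(1-\beta)u_g^{(t)}+\iota_g\big(\beta\bar\ell_g+\langle\tilde X_g,\Delta^{(t)}\rangle\big),\\
\theta^{(t+1)}&=\theta^{(t)}+\Delta^{(t)},&
\Delta^{(t+1)}&=\Pi_\eta\big(\Delta^{(t)}-\eta\hat d^{(t)}/\sqrt{\Sigma_t}\big).
\end{aligned}
$$

3. **Output.** Let $\hat a_j=W^{-1}\sum_{t\in I_j}\hat d^{(t)}$ and $A=J^{-1}\sum_j\|\hat a_j\|$. Draw $\hat\jmath$ uniformly from $\{j:\|\hat a_j\|\le2A\}$ and return $\hat\theta=W^{-1}\sum_{t\in I_{\hat\jmath}}w^{(t)}$.

Here $\Sigma_t$ is the sum of $\|\hat d^{(t')}\|^2$ over the current window up to and including round $t$, and $0/0=0$. The protocol takes $T=1/\beta+JW$ rounds. Clients keep no state and upload one vector and one scalar. A client that can afford several minibatches per round averages them.

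## 5 Convergence analysis

The main difficulty is to control the weight error without a smoothness constant. Proofs and explicit parameter choices appear in Appendix A.

### 5.1 Tails of the REINFORCE estimator

**Assumption 4 (Uniform integrability).** $\sup_{g,\theta}\mathbb E[\|X_g\|\mathbf 1\{\|X_g\|>R\}]\to0$ as $R\to\infty$.

Under this assumption, the losses have a common Lipschitz constant $H$. Moreover, for each $\epsilon>0$ there is a number $N_\epsilon\ge1$ with

$$\sup_{g,\theta}\ \mathbb E\min\Big\{\|X_g\|,\frac{\|X_g\|^2}{\epsilon N_\epsilon}\Big\}\le\epsilon.\tag{1}$$

Suppose that $\mathbb E\|X_g\|^\alpha\le V^\alpha$ for some $\alpha\in(1,2]$. Since $\min\{x,x^2/R\}\le x^\alpha R^{1-\alpha}$, we may then take $H=V$ and $N_\epsilon=(V/\epsilon)^{\alpha/(\alpha-1)}$. Assumptions 3 and 7 of Hamada et al. [2026] give the case $\alpha=2$, with $V^2$ equal to their squared gradient bound plus their variance bound.

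### 5.2 Convergence for nonsmooth losses

**Theorem 1 (Convergence with estimated weights).** *Under Assumptions 1–4, let $\delta>0$ and $0<\epsilon\le H\Phi_0/B_L$. With the parameters of Appendix A.4, Algorithm 1 satisfies $\mathbb E\|\nabla\phi(\hat\theta)\|_\delta^2\le C\epsilon^2$ and*

$$T\le C\,\frac{\Phi_0}{\rho\epsilon}\left[N_\epsilon\Big(\frac1\delta+\frac{\Lambda H}\lambda\Big)+\frac{\Lambda B_L^2H^3}{\lambda^3\epsilon^2}\right].\tag{2}$$

*If $\mathbb E\|X_g\|^2\le V^2$ and we take $H=V$, the same accuracy is attained with*

$$T\le C\,\frac{\Phi_0V^2}{\rho\epsilon^3}\Big(\frac1\delta+\frac{\Lambda B_LV}{\lambda^2}\Big).\tag{3}$$

Neither bound depends on the dimension or on the reference distribution. For a moment of order $\alpha<2$ and $\delta\le\lambda/(\Lambda V)$, the leading term of (2) as $\epsilon\to0$ is

$$\frac{\Phi_0}{\rho\delta\epsilon}\Big(\frac V\epsilon\Big)^{\alpha/(\alpha-1)}.\tag{4}$$

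### 5.3 Convergence for smooth losses

If each $L_g$ is $M_L$-smooth, the curvature of $\phi$ can be of order $M_L+H^2/\lambda$. The second summand comes from the softmax, and its first-order effect cancels at the window mean.

**Corollary 1 (Temperature-free leading term).** *In Theorem 1, suppose also that each $L_g$ is $M_L$-smooth, and set $\delta=\min\{\epsilon/M_L,\lambda\sqrt{\epsilon/H^3}\}$. Then $\mathbb E\|\nabla\phi(\hat\theta)\|^2\le C\epsilon^2$. In the finite-variance case,*

$$T\le C\,\frac{\Phi_0}{\rho}\left(\frac{M_LV^2}{\epsilon^4}+\frac{V^{7/2}}{\lambda\epsilon^{7/2}}+\frac{\Lambda B_LV^3}{\lambda^2\epsilon^3}\right).$$

*Consequently, as the prescribed horizon $T$ grows,*

$$\mathbb E\|\nabla\phi(\hat\theta)\|^2\le C\sqrt{\frac{M_L\Phi_0V^2}{\rho T}}+\mathcal O(T^{-4/7}).\tag{5}$$

*With a moment of order $\alpha\in(1,2)$, the rate is $\mathcal O(T^{-2(\alpha-1)/(3\alpha-2)})$.*

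The constant in the remainder of (5) is polynomial in the problem parameters. Remark A.2 gives a direct comparison with the exact-weight theorem of Hamada et al. [2026], which uses a different variance parameter.

## 6 Lower bounds

A *rollout protocol with budget $K$* is any randomized procedure of the following kind. In each round, $m$ clients are sampled uniformly, and each performs at most $K$ rollouts. A rollout uses a fresh instance and a parameter chosen from everything observed so far by anyone. It reveals the sampled solution, its cost, its likelihood, and its score. The protocol has no other access to the instances or the policy, and its output is arbitrary. This class contains Algorithm 1 and the EMA algorithm of Hamada et al. [2026] with any number of local steps.

In this section, $\Phi_0\le B_L$ and $\lambda\Lambda\le cB_L$. Up to a constant, the latter is the range in which the worst-group certificate $\max_gL_g\le\phi+\lambda\log G$ is informative. A problem is *admissible* if $p$ is uniform, Assumptions 1–2 hold, and $\sup\phi-\inf\phi\le\Phi_0$. Its dimension may depend on the parameters. A protocol *fails* if $\|\nabla\phi(\hat\theta)\|_\delta\ge2\epsilon$ with probability at least $2/3$. Here $X_g$ denotes the single-rollout estimator.

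### 6.1 The cost of estimating gradients

**Theorem 2.** *Let $\alpha\in(1,2]$ and $\epsilon\le\min\{cV,\ c\Phi_0/\delta,\ \delta V^2/\Phi_0\}$. Every protocol with*

$$KT\le c\,\frac Gm\,\frac{\Phi_0}{\delta\epsilon}\Big(\frac{cV}\epsilon\Big)^{\alpha/(\alpha-1)}$$

*fails on some admissible problem with $\mathbb E\|X_g\|^\alpha\le V^\alpha$ and $(C\epsilon/\delta)$-smooth losses. For $\alpha=1$, the conclusion holds for every finite $KT$.*

For a fixed budget $K$, this matches (4) up to a constant depending on $\alpha$. Taking $\alpha=2$ and $\delta=C\epsilon/M_L$ shows that the leading term of (5) is optimal whenever $M_L\Phi_0\le V^2$.

### 6.2 The cost of estimating weights

**Theorem 3.** *Let $k=\lceil C\log(eB_LV/(\lambda\epsilon))\rceil$. Suppose that $G\ge3k$, $\delta\le\lambda/V$, and $\epsilon\le cV\Phi_0/(B_L\sqrt k)$. Every protocol with*

$$KT\le \frac c{k^{3/2}}\,\frac Gm\,\frac{\Phi_0B_LV^3}{\lambda^2\epsilon^3}$$

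*fails on some admissible problem with $\|X_g\|\le V$ surely.*

The construction encodes each descent direction in small differences between the clients' loss levels. These differences must be estimated anew at every stage.

In their common range, Theorems 2 and 3 show that (3) is tight up to logarithms in all its parameters. Exact weights remove the second term of (3) (Remark A.1). At $\delta=\lambda/V$, having to estimate the weights therefore multiplies the complexity by $B_L/\lambda$, up to logarithms.

## 7 Conclusion

Federated KL-DRO with REINFORCE admits dimension-free guarantees without smoothness, finite variance, or full participation. For smooth losses, the temperature affects only lower-order terms. Without a smoothness bound, weight estimation has an unavoidable cost proportional to $\lambda^{-2}\epsilon^{-3}$.

**Limitations.** The upper bounds concern Algorithm 1, tuned with known problem parameters. They do not establish convergence of the original EMA algorithm under partial participation. Optimality is a worst-case statement for a fixed rollout budget in the stated ranges. We do not determine the optimal temperature dependence for $\delta>\lambda/V$, or the optimal lower-order terms in (5). The lower bounds do not cover methods that inspect the policy network or re-evaluate old instances. We report no experiments.

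## A Proofs of the Upper Bounds

### A.1 Setup and Proof Roadmap

Stage 1 bounds the error in the tracked losses. Stage 2 converts this into a stationarity bound. Stage 3 chooses the parameters, and Stage 4 treats smooth losses.

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Let $\mathbb E_t$ condition on the history before $w^{(t)}$ is drawn. Fix numbers $b,v$ such that, uniformly in $g$ and $\theta$,

$$\mathbb E(\|X_g\|-R)_+\le b,\qquad\mathbb E\|\tilde X_g\|^2\le v^2.$$

Then $\|\mathbb E\tilde X_g-\nabla L_g\|\le b$. Also, $H_0:=v+b$ is a Lipschitz constant of every $L_g$ and of $\phi$.

For a Lipschitz function $h$, let $h^\eta(\theta)=\mathbb E_Uh(\theta+\eta U)$. This function is continuously differentiable, with gradient $\mathbb E_U\nabla h(\theta+\eta U)$. Integrating over $s$ gives

$$\mathbb E_t\langle\nabla h(w^{(t)}),\Delta^{(t)}\rangle=h^\eta(\theta^{(t+1)})-h^\eta(\theta^{(t)}).\tag{6}$$

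Since $w^{(t)}$ has a conditional density, it almost surely avoids all exceptional null sets.

**Lemma A.1 (Softmax derivatives).** *For $q(s)=\operatorname{sm}(u+sh)$, we have $\|q'\|_1\le\|h\|_\infty/\lambda$ and $\|q''\|_1\le2\|h\|_\infty^2/\lambda^2$.*

*Proof.* Let $\bar h$ and $\operatorname{Var}h$ be the mean and variance of $h$ under $q(s)$. Differentiation gives

$$q_g'=\frac{q_g(h_g-\bar h)}\lambda,\qquad q_g''=\frac{q_g[(h_g-\bar h)^2-\operatorname{Var}h]}{\lambda^2}.$$

Sum the absolute values, and use Cauchy–Schwarz and $\operatorname{Var}h\le\|h\|_\infty^2$. □

### A.2 Stage 1: Tracking Error

**Lemma A.2 (Uniform loss tracking).** *For every $t$, $\big\|\max_g|u_g^{(t)}-L_g(w^{(t)})|\big\|_{L^2}\le C\nu$, where*

$$\nu=\sqrt{\frac\Lambda{\rho\beta}}\,(\beta B_L+\eta v)+\frac\Lambda\rho(\beta B_L+\eta R)+\frac{\eta b}\beta.\tag{7}$$

*Proof.* **Recursion.** Fix $g$, and put

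$$e_t=u_g^{(t)}-L_g^\eta(\theta^{(t)}),\qquad Y_t=\iota_g\big(\beta\bar\ell_g+\langle\tilde X_g,\Delta^{(t)}\rangle\big).$$

We have $|\mathbb E_tL_g(w^{(t)})-L_g^\eta(\theta^{(t)})|\le H_0\eta$. Together with (6), this gives

$$e_{t+1}=(1-\beta)e_t+(Y_t-\mathbb E_tY_t)+r_t,\qquad|r_t|\le\beta H_0\eta+\eta b.$$

The martingale difference is bounded by $2(\beta B_L+\eta R)/\rho$. Its conditional variance is at most $(\beta B_L+\eta v)^2/\rho$. The initial error $e_0$ is a sum of $1/\beta$ martingale differences obeying the same bounds, plus a term of size at most $H_0\eta$.

Unrolling writes $e_t$ as a weighted martingale sum $M_g$ plus a remainder of size at most $H_0\eta+\eta b/\beta$. The weights lie in $[0,1]$, and their squares sum to at most

$$\frac{(1-\beta)^t}\beta+\sum_{i<t}(1-\beta)^i=\frac1\beta.$$

**Concentration.** We use Freedman's inequality [1975]: a martingale sum with increments bounded by $c_*$ and total conditional variance at most $s_*^2$ satisfies

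$$\Pr\big(|M|>s_*\sqrt{2x}+2c_*x/3\big)\le2e^{-x}.$$

A union bound over clients and integration of the tail give $\|\max_g|M_g|\|_{L^2}\le C(s_*\sqrt\Lambda+c_*\Lambda)$. Here $s_*=(\beta B_L+\eta v)/\sqrt{\rho\beta}$ and $c_*=2(\beta B_L+\eta R)/\rho$.

Finally, $|L_g^\eta(\theta^{(t)})-L_g(w^{(t)})|\le3H_0\eta$, and $H_0\eta\le\nu$. □

### A.3 Stage 2: Stationarity of the Selected Window

Let $a_j=W^{-1}\sum_{t\in I_j}\nabla\phi(w^{(t)})$, and let $\Gamma\ge\max_t\|\hat d^{(t)}\|_{L^2}$. Jensen's inequality with weights $q^{(t)}$ shows that $\Gamma=v/\sqrt\rho$ is always valid.

**Proposition A.1.** *All points $w^{(t)}$ of the selected window lie within $3W\eta$ of $\hat\theta$, and*

$$\|a_{\hat\jmath}\|_{L^2}\le C\left(\frac{\Phi_0+H_0\eta}{\eta JW}+\frac\Gamma{\sqrt W}+b+\frac{H\nu}\lambda\right).\tag{8}$$

*Proof.* The query points of a window form a set of diameter at most $(W+2)\eta$. This proves the first claim.

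**Estimation error.** Let $\bar d^{(t)}$ be the mean of $\hat d^{(t)}$ given the history and $w^{(t)}$. Then

$$\|\bar d^{(t)}-\nabla\phi(w^{(t)})\|\le b+H\|q^{(t)}-\xi(w^{(t)})\|_1.$$

By Lemmas A.1 and A.2, the $L^2$ norm of the right side is at most $b_*:=b+CH\nu/\lambda$. The differences $\hat d^{(t)}-\bar d^{(t)}$ are orthogonal in $L^2$, so

$$\|\hat a_j-a_j\|_{L^2}\le\Gamma/\sqrt W+b_*.\tag{9}$$

**Regret.** For $\|\Delta\|\le\eta$ and $\Sigma_t>0$, nonexpansiveness of the projection gives

$$\langle\hat d^{(t)},\Delta^{(t)}-\Delta\rangle\le\frac{\sqrt{\Sigma_t}}{2\eta}\big(\|\Delta^{(t)}-\Delta\|^2-\|\Delta^{(t+1)}-\Delta\|^2\big)+\frac{\eta\|\hat d^{(t)}\|^2}{2\sqrt{\Sigma_t}},$$

where $\Delta^{(t+1)}$ is taken before any reset. Rounds with $\Sigma_t=0$ contribute nothing. Let $\Sigma$ be the final value of $\Sigma_t$ in the window. The first terms sum to at most $2\eta\sqrt\Sigma$, and the second terms to at most $\eta\sqrt\Sigma$. Choosing $\Delta$ of length $\eta$ opposite to $\hat a_j$ yields

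$$\eta W\|\hat a_j\|\le-\sum_{t\in I_j}\langle\hat d^{(t)},\Delta^{(t)}\rangle+3\eta\Big(\sum_{t\in I_j}\|\hat d^{(t)}\|^2\Big)^{1/2}.\tag{10}$$

**Descent.** By (6), the sum of $-\langle\hat d^{(t)},\Delta^{(t)}\rangle$ over all $JW$ rounds has three parts:

- the telescoping term $\phi^\eta(\theta^{(0)})-\phi^\eta(\theta^{(JW)})\le\Phi_0+H_0\eta$;
- a bias term of $L^2$ norm at most $\eta JWb_*$;
- a martingale of $L^2$ norm at most $\eta\Gamma\sqrt{JW}$.

Summing (10) over $j$ and applying Minkowski's inequality gives

$$\|A\|_{L^2}\le\frac{\Phi_0+H_0\eta}{\eta JW}+b_*+\frac{4\Gamma}{\sqrt W}.$$

**Selection.** At least $J/2$ windows satisfy $\|\hat a_j\|\le2A$. Hence

$$\mathbb E\|a_{\hat\jmath}\|^2\le8\,\mathbb EA^2+\frac4J\sum_j\mathbb E\|\hat a_j-a_j\|^2.$$

Combining this with (9) proves (8). □

### A.4 Stage 3: Proof of Theorem 1

Let $\nu_0=\lambda\epsilon/H$, so that $\nu_0\le\Phi_0\le B_L$. Given $R,b,v$ with $b\le\epsilon$, take $\Gamma=v/\sqrt\rho$ and

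$$
\begin{gathered}
W=\Big\lceil\frac{\Gamma^2}{\epsilon^2}\Big\rceil,\qquad
\frac1\beta=\Big\lceil\frac{\Lambda B_L^2}{\rho\nu_0^2}\Big\rceil,\qquad
J=\Big\lceil\frac{\Phi_0}{\epsilon\eta W}\Big\rceil,\\
\frac1\eta=\frac{3W}\delta+\frac\Lambda\rho\Big(\frac R{\nu_0}+\frac{B_Lv}{\nu_0^2}+\frac{B_L^2b}{\nu_0^3}\Big).
\end{gathered}\tag{11}
$$

The five summands obtained by expanding (7) are at most $\nu_0$, $\sqrt2\nu_0$, $\nu_0$, $\nu_0$, and $2\nu_0$. Thus $\nu\le7\nu_0$ and $H_0\eta\le7\Phi_0$. Also, $3W\eta\le\delta$. Proposition A.1 now gives

$$\mathbb E\|\nabla\phi(\hat\theta)\|_\delta^2\le\mathbb E\|a_{\hat\jmath}\|^2\le C\epsilon^2,\qquad T\le\frac1\beta+W+\frac{\Phi_0}{\epsilon\eta}.\tag{12}$$

**General tails.** Take $R=\epsilon N_\epsilon$. Both $(x-R)_+$ and $\min\{x,R\}^2/R$ are at most $\min\{x,x^2/R\}$. By (1), we may therefore take $b=\epsilon$ and $v^2=Rb$. Then $W\le2N_\epsilon/\rho$, and the middle term in the parentheses of (11) is the geometric mean of the other two. Since $\Phi_0\ge\nu_0$, the terms $1/\beta$ and $W$ in (12) are at most $C\Phi_0/(\epsilon\eta)$. Substitution gives (2).

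**Finite variance.** Take $v=V$, $R=VB_L/\nu_0$, and $b=V^2/R=\lambda\epsilon/B_L\le\epsilon$. All three terms in the parentheses of (11) equal $B_LV^3/(\lambda\epsilon)^2$. The conditions $\epsilon\le V\Phi_0/B_L$ and $\lambda\le B_L$ again absorb $1/\beta$ and $W$. This gives (3). □

**Remark A.1 (Exact weights).** If $q^{(t)}$ is replaced by $\xi(w^{(t)})$, the last term of (8) disappears and no warm-up is needed. Take $R=V^2/\epsilon$, $b=\epsilon$, $v=V$, and $\eta=\delta/(3W)$. The same accuracy then needs only $CV^2\rho^{-1}\epsilon^{-2}(1+\Phi_0/(\delta\epsilon))$ rounds.

### A.5 Stage 4: Proof of Corollary 1

Let $\operatorname{avg}$ denote the mean over the query points $w$ of the selected window. Then

$$a_{\hat\jmath}-\nabla\phi(\hat\theta)=\operatorname{avg}\sum_g\xi_g(w)\big(\nabla L_g(w)-\nabla L_g(\hat\theta)\big)+\sum_g\big(\operatorname{avg}\xi_g(w)-\xi_g(\hat\theta)\big)\nabla L_g(\hat\theta).$$

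The first term has norm at most $M_L\delta$. For the second, put $h(w)=L(w)-L(\hat\theta)$, so that $\|h(w)\|_\infty\le H\delta$. Since $\operatorname{avg}w=\hat\theta$, we also have $\|\operatorname{avg}h(w)\|_\infty\le M_L\delta^2/2$. Taylor's theorem and Lemma A.1 give

$$\|\operatorname{avg}\xi(w)-\xi(\hat\theta)\|_1\le\frac{M_L\delta^2}{2\lambda}+\frac{H^2\delta^2}{\lambda^2}.$$

Because $\epsilon\le H$, the chosen $\delta$ is at most $\lambda/H$. Therefore

$$\|\nabla\phi(\hat\theta)\|\le\|a_{\hat\jmath}\|+\tfrac32M_L\delta+H^3\delta^2/\lambda^2\le\|a_{\hat\jmath}\|+3\epsilon.$$

The accuracy follows from (12). Substituting $\delta$ into (2) and (3) gives the round bounds, and solving them for $\epsilon$ gives the rates. □

**Remark A.2 (Comparison with the exact-weight theorem).** Theorem 1 of Hamada et al. [2026] assumes uniform sampling, independent clients, $\|\nabla L_g\|\le H_1$, and $\xi_g^2\operatorname{Var}X_g\le\sigma_w^2$. With bounded costs, $\xi_g$ is bounded below, so some finite $V$ is valid. Under these assumptions, conditionally on the history and $w^{(t)}$,

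$$
\begin{aligned}
\mathbb E\|\hat d^{(t)}\|^2&\le\Big\|\sum_gq_g\mathbb E\tilde X_g\Big\|^2+\frac Gm\sum_gq_g^2\,\mathbb E\|X_g\|^2\\
&\le(H_1+b)^2+\frac{2G}m\big(G\sigma_w^2+H_1^2+V^2\|q-\xi\|_1^2\big).
\end{aligned}
$$

With the finite-variance parameters, Lemmas A.1 and A.2 give $V^2\mathbb E\|q-\xi\|_1^2\le C\epsilon^2$ for any $W$. For $\epsilon\le H_1$, we may thus use $\Gamma^2=C(G/m)(G\sigma_w^2+H_1^2)$ in (11). Our leading term and theirs are then, respectively,

$$CG\sqrt{\frac{M_L\Phi_0}T\Big(\frac{\sigma_w^2}m+\frac{H_1^2}{Gm}\Big)}\qquad\text{and}\qquad2G\sqrt{\frac{2M_\phi\Phi_0}T\Big(\frac{\sigma_w^2}m+2H_1^2\Big)},$$

where $M_\phi=M_L+GH_1^2/(2\lambda)$.

## B Proofs of the Lower Bounds

### B.1 Reduction to Sequential Queries

Fix a set $\mathcal A$ of *active* clients. Every other client has a single solution of cost zero. An instance $x$ of an active client $g$ has two solutions, with costs $0$ and $B_L$. The policy chooses the second with probability $f_g(\theta;x)/B_L$. Here $x$ ranges over a finite set, and $f_g$ is smooth with values in $[B_L/4,3B_L/4]$.

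Then $L_g=\mathbb E_xf_g$, Assumptions 1–2 hold, and $\|X_g\|\le4\|\nabla f_g\|$. A rollout can be simulated from the pair $(f_g,\nabla f_g)$. We reveal this pair and call it a *query*.

Let $F=\lambda\log\big(|\mathcal A|^{-1}\sum_{g\in\mathcal A}e^{L_g/\lambda}\big)$, so that

$$\phi=\lambda\log\Big(\frac{|\mathcal A|}Ge^{F/\lambda}+1-\frac{|\mathcal A|}G\Big).$$

Since $e^{F/\lambda}\ge e^{B_L/(4\lambda)}\ge G$, we have

$$1/2\le d\phi/dF\le1.\tag{13}$$

The expected number of queries is at most $KT|\mathcal A|m/G$. Suppose that an integer $N$ satisfies

$$KT|\mathcal A|m/G\le(N+1)/10.\tag{14}$$

By Markov's inequality, there are at most $N$ queries with probability at least $9/10$. We stop or pad the protocol so that it queries $\theta^{(1)},\dots,\theta^{(N)}$ and outputs $\theta^{(N+1)}$.

### B.2 A Bounded Chain

Let $\bar\epsilon=16\epsilon$. Take scales $r\ge100\delta$ and $\bar r\ge C_0r$, and set

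$$n=\lfloor c_1\Phi_0/(\bar\epsilon\bar r)\rfloor.$$

The universal constant $C_0\ge10$ is sufficiently large, and $c_1\le1/16$ is sufficiently small. The constant $c$ in Theorems 2 and 3 is chosen last.

The parameter consists of *fast* blocks $\theta_j\in\mathbb R^k$ and *slow* blocks $\vartheta_j\in\mathbb R^{\bar k}$, for $1\le j\le n$. Draw independent uniform *keys* $\omega_j\in[0,2\pi)^k$ and $\bar\omega_j\in[0,2\pi)^{\bar k}$. Define

$$y_j=\frac1k\sum_{i=1}^k\cos\Big(\frac{\sqrt k\,\theta_{ji}}r-\omega_{ji}\Big),\qquad z_j=\frac1k\sum_{i=1}^k\cos\Big(\frac{2\sqrt k\,\theta_{ji}}r-2\omega_{ji}\Big).$$

Direct calculation gives

$$\|\nabla y_j\|^2=\frac{1-z_j}{2r^2},\quad\|\nabla z_j\|\le\frac2r,\quad\|\nabla^2y_j\|\le\frac1{r^2},\quad\|\nabla^2z_j\|\le\frac4{r^2}.\tag{15}$$

At any point independent of $\omega_j$, Hoeffding's inequality gives

$$\Pr(|y_j|\ge\zeta),\ \Pr(|z_j|\ge\zeta)\le2e^{-k\zeta^2/2}.\tag{16}$$

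Define $\bar y_j,\bar z_j$ in the same way from $\vartheta_j,\bar\omega_j,\bar k,\bar r$. They satisfy the analogous bounds.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. With $\kappa=r/(256\|\chi'\|_\infty\bar r)$, put

$$F_0=\bar\epsilon\bar r\sum_{j=1}^n\bar y_j\big[1-\chi(\bar y_j/\kappa)\,\chi(8z_j)\,\chi(64\bar z_j)\big].$$

The function $y\chi(y/\kappa)$ and its first two derivatives are bounded by $2\kappa$, $C$, and $C/\kappa$. Distinct summands of $F_0$ use disjoint blocks. Hence

$$|F_0|\le n\bar\epsilon\bar r,\quad\|\nabla F_0\|\le C\bar\epsilon\sqrt n,\quad\|\nabla^2F_0\|\le C\bar\epsilon/r,\quad\|\nabla_{\theta_j}F_0\|\le\bar\epsilon/8.\tag{17}$$

Finally, define gates that depend only on the slow blocks:

$$\chi_0=0,\qquad\chi_j=\chi(8\bar z_j),\qquad\Theta_j=\prod_{i=j}^n\chi_i,\qquad P_j=(1-\chi_{j-1})\Theta_j.$$

Since $P_j=\Theta_j-\Theta_{j-1}$, the gates are nonnegative and $\sum_{j=1}^nP_j\le1$.

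**Lemma B.1 (Gate derivatives).** *For any constants $|h_j|\le1$, $\|\nabla_\vartheta\sum_jh_jP_j\|\le C/\bar r$.*

*Proof.* Only terms with $j\le i+1$ involve $\chi_i$. Their sum is $\Theta_{i+1}$ times an affine function of $\chi_i\in[0,1]$ with values in $[-1,1]$. The derivative with respect to $\chi_i$ therefore has size at most $2\Theta_{i+1}$.

The function $1-\chi$ is nonnegative with bounded second derivative, so $(\chi')^2\le C(1-\chi)$. The gradients of the $\chi_i$ lie in different blocks. The squared norm in question is thus at most

$$\frac C{\bar r^2}\sum_i\Theta_{i+1}^2(1-\chi_i)\le\frac C{\bar r^2}\sum_i(\Theta_{i+1}-\Theta_i)\le\frac C{\bar r^2}.\qquad\square$$

**Lemma B.2 (No early stationary point).** *Suppose that $F=B_L/2+F_0+Q$, where $Q$ is smooth and satisfies:*

*(i) $\|\nabla_{\vartheta_j}Q\|\le\bar\epsilon/8$ everywhere, for each $j$;*

*(ii) wherever $P_j=1$, $\nabla_{\theta_j}Q=h\nabla y_j$ for some scalar $h\ge\bar\epsilon r$.*

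*Then $\|\nabla\phi(\theta)\|_\delta\ge2\epsilon$ whenever $\bar z_n(\theta)\le1/2$.*

*Proof.* On the $\delta$-ball around $\theta$, each $z_j$ and $\bar z_j$ differs from its central value by at most $1/50$. We find a unit direction along which $F$ has derivative at least $\bar\epsilon/4$ throughout the ball. By (13), this suffices. The cases below refer to values at $\theta$.

**Case 1: some $j$ has $\bar z_j\le1/2$, and either $|\bar z_j|\ge1/16$ or $z_j\ge1/2$.** The $j$th summand of $F_0$ equals $\bar\epsilon\bar r\bar y_j$ on a neighborhood of the ball. By (15) and (i), the derivative of $F$ in the direction of $\nabla\bar y_j(\theta)$ is at least $\bar\epsilon(1/2-1/100-1/8)$.

**Case 2: no such $j$ exists.** Let $j-1$ be the last index with $\bar z_{j-1}>1/2$, and set $j=1$ if there is none. Then $j\le n$, $z_j<1/2$, and $|\bar z_i|<1/16$ for all $i\ge j$. Hence $P_j=1$ throughout the ball. By (15), (17), and (ii), the derivative of $F$ in the direction of $\nabla y_j(\theta)$ has the same lower bound. □

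### B.3 Censored Runs

Call a point *$l$-blind* if, for every $j\ge l$,

$$|\bar y_j|<\kappa,\qquad|\bar z_j|<1/64,\qquad|z_j|<1/8.$$

Near such a point, the summands $j\ge l$ of $F_0$ vanish, and $\chi_j=1$ for $j\ge l$. In particular, $P_l=1-\chi_{l-1}$ and $P_j=0$ for $j>l$. Let $f_g^{[l]}$ be obtained from $f_g$ by making these substitutions globally. It has the same value and gradient as $f_g$ at every $l$-blind point.

Given indices $l_1,\dots,l_{N+1}$, the *censored run* answers query $t$ using $f_g^{[l_t]}$. It shares all underlying randomness with the true run. The protocol is extended arbitrarily to answers that cannot occur in a true run.

**Lemma B.3 (Coupling).** *Assume (14) and the hypotheses of Lemma B.2. Suppose that, with probability at least $4/5$, we have $l_{N+1}\le n$ and every $\theta^{(t)}$ in the censored run is $l_t$-blind. Then the protocol fails for some choice of keys.*

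*Proof.* On this event, the two runs coincide by induction on $t$. The output then has $|\bar z_n|<1/64$, and Lemma B.2 applies. Stopping changes the protocol with probability at most $1/10$. The failure probability, averaged over keys, is therefore at least $7/10$. □

### B.4 Proof of Theorem 2

**Construction.** Use one active client, with $r=100\delta$ and $\bar r=C_0r$. The condition $\epsilon\delta\le c\Phi_0$ gives $n\ge1$, so $n$ is of order $\Phi_0/(\epsilon\delta)$. Let $x\sim\operatorname{Bernoulli}(\mu)$, with $\mu\in(0,1]$ chosen below, and define

$$
\begin{gathered}
Q=\bar\epsilon r\sum_j(1-\chi_{j-1})y_j,\qquad
Z=\bar\epsilon r\sum_jP_j\,y_j\chi(y_j/\mu),\\
f(\theta;x)=B_L/2+F_0+Q+(x/\mu-1)Z.
\end{gathered}
$$

Then $F=\mathbb E_xf=B_L/2+F_0+Q$. Both conditions of Lemma B.2 hold for large $C_0$.

**Admissibility.** Since $|Z|\le2\mu\bar\epsilon r$, we have $|f-B_L/2|\le4n\bar\epsilon\bar r\le B_L/4$. The oscillation of $F$ is at most $4n\bar\epsilon\bar r\le\Phi_0$, and by (13) so is that of $\phi$.

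The summands of $Q$ use disjoint blocks. Thus $\|\nabla Q\|\le C\bar\epsilon\sqrt n$ and $\|\nabla^2Q\|\le C\bar\epsilon/r$, and the losses are $(C\epsilon/\delta)$-smooth.

**Moments.** Lemma B.1 and $\sum_jP_j\le1$ give $\|\nabla Z\|\le C\bar\epsilon$. Hence, for a universal constant $C_2$,

$$(\mathbb E\|X\|^\alpha)^{1/\alpha}\le C_2\epsilon\big(\sqrt n+\mu^{1/\alpha-1}\big).$$

We have $\epsilon^2n\le c_1\epsilon\Phi_0/\delta\le c_1V^2$, so the first term is at most $V/2$ for small $c_1$. For $\alpha>1$, choose $\mu=(2C_2\epsilon/V)^{\alpha/(\alpha-1)}$, which makes the second term $V/2$. For $\alpha=1$, the second term is at most $V/2$ for every $\mu$.

**Progress.** In this proof, add $|y_l|<\mu$ to the definition of $l$-blindness. Near such a point, the index-$l$ terms of $Q+(x/\mu-1)Z$ sum to

$$(x/\mu)\,\bar\epsilon r(1-\chi_{l-1})\,y_l\chi(y_l/\mu).$$

Use this expression for those terms in $f^{[l]}$. Lemma B.3 holds with the same proof. Now $f^{[l]}(\cdot;0)$ depends only on keys of index below $l$, and $f^{[l]}(\cdot;1)$ only on keys of index at most $l$.

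Let $N=\lfloor n/(10\mu)\rfloor$ and $l_t=1+\sum_{s<t}x^{(s)}$, where $x^{(s)}$ is the instance of query $s$. Markov's inequality gives $l_{N+1}\le n$ with probability at least $9/10$.

Condition on any such instance sequence. In the censored run, $\theta^{(t)}$ is independent of all keys of index at least $l_t$. By (16) and a union bound, every $\theta^{(t)}$ is $l_t$-blind with probability at least $9/10$, once $k$ and $\bar k$ are large enough.

Lemma B.3 therefore applies whenever $KTm/G\le n/(100\mu)$. This proves the bound for $\alpha>1$. For $\alpha=1$, take $\mu$ small enough for the given $KT$. □

### B.5 Proof of Theorem 3

**Construction.** Use the value of $k$ in the theorem. For a large universal constant $C_1\ge100$, set

$$r=\frac{C_1\sqrt k\,\lambda}V,\qquad\bar r=\frac{C_1\sqrt k\,B_L}V,\qquad\gamma=\frac{5\bar\epsilon r}\lambda,\qquad\mu=\frac{32\lambda\gamma}{B_L}.$$

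For small $c$, the hypotheses imply $r\ge100\delta$, $\bar r\ge C_0r$, $\lambda\le B_L/16$, $\gamma\le1/2$, $\mu\le1$, and $n\ge1$. Thus $n$ is of order $\Phi_0V/(\epsilon B_L\sqrt k)$.

There are $3k$ active clients $g=(i,\psi)$, with $1\le i\le k$ and $\psi\in\{0,2\pi/3,4\pi/3\}$. Define

$$A_g=1+\frac12\sum_jP_j\cos\Big(\frac{\sqrt k\,\theta_{ji}}r+\psi\Big),\qquad h_{jg}=\log\big(1+\gamma\cos(\omega_{ji}+\psi)\big).$$

An instance of client $g$ consists of independent signs $x_1,\dots,x_n$ with $\mathbb Ex_j=16\lambda h_{jg}/B_L$. Since $|h_{jg}|\le2\gamma$, these means have size at most $\mu$. Put

$$f_g(\theta;x)=\frac{B_L}2+F_0+\lambda\log A_g+\frac{B_L}{16}\sum_jP_jx_j.$$

Because $A_g\in[1/2,3/2]$, we have $|f_g-B_L/2|\le B_L/4$. By (17) and Lemma B.1,

$$\|\nabla f_g\|\le C\bar\epsilon\sqrt n+\frac{\lambda\sqrt k}r+\frac{CB_L}{\bar r}\le\frac V4.$$

The last step uses $\bar\epsilon^2n\le c_1V^2$, with $c_1$ small and $C_1$ large. Hence $\|X_g\|\le V$.

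**The resulting objective.** Let $E_g=\exp(\sum_jP_jh_{jg})$, which lies in $[1-\gamma,1+\gamma]$. The mean of $A_g$ over the active clients is identically $1$. Therefore $F=B_L/2+F_0+Q$, where

$$e^{Q/\lambda}=\frac1{3k}\sum_gA_gE_g=1+\frac1{3k}\sum_gA_g(E_g-1).$$

This gives $|Q|\le2\lambda\gamma=10\bar\epsilon r$. The oscillation of $F$, and hence of $\phi$, is at most $4n\bar\epsilon\bar r\le\Phi_0$.

Lemma B.1 gives $\|\nabla_\vartheta A_g\|\le C/\bar r$ and $\|\nabla_\vartheta E_g\|\le C\gamma/\bar r$. Consequently $\|\nabla_\vartheta Q\|\le C\lambda\gamma/\bar r\le\bar\epsilon/8$ for large $C_0$. This is condition (i) of Lemma B.2.

For condition (ii), use the identity

$$\frac13\sum_\psi\Big(1+\frac12\cos(s+\psi)\Big)\big(1+\gamma\cos(\omega+\psi)\big)=1+\frac\gamma4\cos(s-\omega).$$

Wherever $P_j=1$, it shows that $Q=\lambda\log(1+\gamma y_j/4)$. The derivative of this expression in $y_j$ is at least $\lambda\gamma/5=\bar\epsilon r$.

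**Progress.** Set

$$N_0=\Big\lceil\frac k{256\mu^2}\Big\rceil,\qquad N+1=nN_0,\qquad l_t=\lceil t/N_0\rceil.$$

The number $N_0$ is of order $(B_LV/(\lambda\epsilon))^2$. The function $f_g^{[l]}$ involves only keys of index below $l$ and the signs $x_1,\dots,x_l$.

Fix $t$ and write $l=l_t$. In the censored run, $\theta^{(t)}$ is independent of $\bar\omega_j$ for $j\ge l$ and of $\omega_j$ for $j>l$. Thus (16) controls every condition in the definition of blindness except the one on $z_l$.

The point $\theta^{(t)}$ depends on $\omega_l$ only through the signs $x_l^{(s)}$ with $s<t$ and $l_s=l$. There are at most $N_0-1$ of them. Let $\Pr_0$ be the law under which these signs are fair, with the rest of the experiment unchanged. Under $\Pr_0$, the point $\theta^{(t)}$ is independent of $\omega_l$.

The likelihood ratio is $\prod_s(1+\mu_sx_l^{(s)})$. Here $\mu_s$ is determined by $\omega_l$ and the client chosen for query $s$, and $|\mu_s|\le\mu$. Successive conditioning bounds the second moment of this ratio under $\Pr_0$ by

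$$(1+\mu^2)^{N_0-1}\le e^{k/256}.$$

Cauchy–Schwarz and (16) now give

$$\Pr\big(|z_l(\theta^{(t)})|\ge1/8\big)\le\big(2e^{-k/128}e^{k/256}\big)^{1/2}\le2e^{-k/512}.$$

The probability that any fast-block condition fails at any time is therefore at most $2n^2N_0e^{-k/512}$. Since $n\le V/\epsilon$, this is at most $1/10$ when the constant defining $k$ is large enough. Taking $\bar k$ large gives the same bound for the slow blocks.

Lemma B.3 applies whenever $3kKTm/G\le nN_0/10$. Since $nN_0/k$ is of order $k^{-3/2}\Phi_0B_LV^3/(\lambda^2\epsilon^3)$, this condition follows from the hypothesis of Theorem 3. □
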